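# Lower Bounds for Predicting Derivative Principal Component Scores from Densely Sampled Functional Data

Claude

*Autonomous unpublished manuscript*

Short title: Lower Bounds for Derivative Scores

## Abstract

Dai, Müller and Tao (2018) showed that the best linear unbiased predictor of a derivative principal component score, computed from $m$ noisy measurements of a Gaussian curve, converges at the rate $m^{-1/2}$ if the score is a finite combination of ordinary principal component scores. We study how far this rate extends when the measurement times have a density bounded above and below. For a stationary process with $\nu$ mean square derivatives, all scores of the $\nu$th derivative can have this rate only if the process is finite-dimensional or its derivative is periodic or antiperiodic over the observation interval. In every other stationary case, there are two scores whose mean squared errors sum to at least a constant times $D_m^{2\nu-1}/m$. Here $D_m\to\infty$ is the effective dimension, and $D_m/m$ is the order of the error for the entire curve. If the spectral density is bounded and monotone, the bound holds for each score with a simple eigenvalue. For Gaussian data the bounds apply to all predictors and any number of subjects, and a version holds for all sequential designs. Matérn processes with known covariance attain both versions. We also show that, contrary to a remark in that paper, no first-derivative score has the root-$m$ rate when the eigenfunctions are the Legendre polynomials and all eigenvalues are positive.

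Keywords: Best linear unbiased prediction, Derivatives, Effective dimension, Functional principal component analysis, Optimal design, Stationary process.

## 1. Introduction

The dynamics of a sample of curves are often summarized by a few numbers per subject. Liu and Müller (2009) used the functional principal component scores (FPCs) of the curves for this purpose. Dai, Müller and Tao (2018), henceforth DMT, proposed to expand the derivative process in its own eigenbasis. The coefficients are the derivative principal component scores (DPCs), and they are recovered from noisy measurements by best linear unbiased prediction (BLUP), following Yao, Müller and Wang (2005).

With $m\to\infty$ measurements per curve, the error bound in Theorem 2 of DMT has two terms. The first comes from estimating the mean and covariance. The second is the error of the BLUP itself, which no number of subjects can reduce. DMT bound it by $O_p(m^{-1/2})$ for Gaussian data under their assumption (A9), which makes each DPC a finite linear combination of FPCs. They remark that (A9) covers infinite-dimensional processes with Fourier or Legendre eigenfunctions.

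Gajardo, Dai and Müller (2021) later proved the root-$m$ rate for FPCs, with no Gaussianity and no condition like (A9). It is therefore natural to expect that (A9) is only a technical device. Other subsequent work treats the estimation of mean derivatives (Berger and Holzmann, 2025), derivative covariances (Zhu et al., 2026) and eigenfunctions (Yan and Yao, 2026). We know of no lower bounds for the prediction of DPCs.

Our main result shows that the root-$m$ rate is exceptional. Consider a differentiable, infinite-dimensional stationary process whose derivative is neither periodic nor antiperiodic, observed under the random design of DMT. Predicting a suitable pair of DPCs is then at least as hard, in order of magnitude, as predicting the whole curve, that is, all of its FPCs together. For a bounded monotone spectral density, the same is true of any single DPC with a simple eigenvalue. These bounds hold for each individual process and involve no supremum over a smoothness class. They persist when smooth random effects are added, subject to a condition on the endpoint values of the eigenfunctions.

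We also classify the stationary processes all of whose DPCs have the root-$m$ rate, and find the exact rate for first derivatives in the Legendre case, where (A9) turns out to fail for every score. For Gaussian data we then allow the measurement times to be chosen freely. In the stationary setting above, this restores the root-$m$ rate for first derivatives but not for higher ones.

Several tools are known. The variance formula behind Proposition 1 is standard in Gaussian sequence models (Knapik, van der Vaart and van Zanten, 2011), and Opper and Vivarelli (1999) used convexity to bound Gaussian process errors under random designs. The fact that the ridge leverage function integrates to the effective dimension is central to Avron et al. (2019). Averaging and translation were combined by Borwein and Erdélyi (2006) to bound functions in shift-invariant spaces. The last two papers seek upper bounds on point values, whereas we use these ideas to construct functions with a large derivative at an endpoint. The inflation of posterior variances near a boundary is itself familiar; see Bånkestad, Jarl and Sjölund (2026).

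Section 2 describes the model and gives a criterion for the root-$m$ rate. The lower bounds and the classification are in Section 3, and the choice of design is studied in Section 4. Section 5 treats Matérn and Legendre processes. Assumptions and proofs are collected in the Appendix.

## 2. Predicting Derivative Principal Component Scores

### 2.1 Preliminaries

Let $X$ be a process on $[0,1]$ with mean $\mu$, covariance $G$ and $\nu\ge1$ continuous mean square derivatives. Write $(\lambda_j,\phi_j)$ for the eigenpairs of $G$, and $(\lambda_{k,\nu},\phi_{k,\nu})$ for those of the covariance $G_\nu$ of $X^{(\nu)}$. Only positive eigenvalues are listed, in nonincreasing order. The DPCs are

$$\xi_{k,\nu}=\langle X^{(\nu)}-\mu^{(\nu)},\phi_{k,\nu}\rangle .$$

The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $G$, and put

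$$\ell_k(g)=\langle g^{(\nu)},\phi_{k,\nu}\rangle,\qquad \mathbf v_k=(\phi_{k,\nu}(0),\phi_{k,\nu}(1))^T .$$

We write $a_m\gtrsim b_m$ if $a_m\ge cb_m$ for some $c>0$ and all large $m$, and $a_m\asymp b_m$ if also $b_m\gtrsim a_m$. Constants may depend on the process, the error variance, the design density and the fixed indices of the scores.

### 2.2 Sampling Model and BLUP

One subject provides measurements

$$Y_j=X(T_j)+\epsilon_j,\qquad j=1,\dots,m,$$

with i.i.d. errors of variance $\sigma^2>0$. As in DMT, the $T_j$ are i.i.d. with a density bounded above and below. These requirements and the differentiability of $X$ form conditions (B1) and (B2) in Appendix A.2.

Let $\tilde\xi_{k,\nu}$ be the BLUP of $\xi_{k,\nu}$ given the $T_j$, computed from the true $\mu$, $G$ and $\sigma^2$. Define

$$R_{mk}=E(\tilde\xi_{k,\nu}-\xi_{k,\nu})^2,\qquad \tau_m=\sigma^2/m,$$

where the expectation includes the design. A score *has the root-$m$ rate* if $R_{mk}=O(m^{-1})$.

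**Proposition 1.** *Under (B1) and (B2),*

$$R_{mk}\asymp\frac1m\sum_j\frac{\lambda_j}{\lambda_j+\tau_m}\langle\phi_j^{(\nu)},\phi_{k,\nu}\rangle^2 . \tag{1}$$

*The following are equivalent, and $mR_{mk}\to\infty$ if they fail:*

*(i) $\xi_{k,\nu}$ has the root-$m$ rate;*

*(ii) $\sum_j\langle\phi_j^{(\nu)},\phi_{k,\nu}\rangle^2<\infty$;*

*(iii) $|\ell_k(g)|\le C\|g\|_2$ for some $C$ and all $g\in\mathcal H$.*

*If $X$ and the errors are Gaussian, then every predictor $\hat\xi$ based on this subject and any number of independent subjects satisfies*

$$P\big(|\hat\xi-\xi_{k,\nu}|\le xR_{mk}^{1/2}\big)\le C_G^{1/2}x,\qquad x>0, \tag{2}$$

*where $C_G=1+\max_tG(t,t)/\sigma^2$.*

Assumption (A9) of DMT requires the series in (ii), with $\nu=1$, to terminate. Thus (ii) is its necessary and sufficient replacement. By (2), a lower bound on $R_{mk}$ for Gaussian data is also a lower bound in probability for all predictors.

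### 2.3 Processes with a Stationary Component

Longitudinal data are commonly modeled by random effects plus stationary serial variation (Diggle, 1988). Condition (B3) accordingly assumes

$$X=\mu+Z+W,\qquad \operatorname{cov}(Z(s),Z(t))=\int e^{i\omega(s-t)}\,dF(\omega),$$

where the spectral measure $F$ has infinite support, and $W$ is uncorrelated with $Z$ and has a smooth covariance. We call $X$ stationary when $X-\mu$ is weakly stationary, which corresponds to $W=0$. Some results also use condition (B4). It holds if $F$ has a bounded density that is nonincreasing in $|\omega|$, as for the Matérn, squared exponential and sinc covariances.

If $\lambda_j^Z$ are the eigenvalues of $Z$ on $[0,1]$, its effective dimension (Zhang, 2005) is

$$D(\tau)=\sum_j\frac{\lambda_j^Z}{\lambda_j^Z+\tau},\qquad D_m=D(\tau_m).$$

Under (B3), $D_m\to\infty$ by Lemma 3. When $W=0$, summing Lemma 1 over all FPCs shows that the BLUP $\tilde X$ of the whole curve satisfies

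$$E\|\tilde X-X\|_2^2\asymp D_m/m . \tag{3}$$

## 3. Asymptotic Results

Our first theorem bounds the errors of the scores by the effective dimension. It needs no assumption on the decay of the eigenvalues.

**Theorem 1.** *Suppose (B1)–(B3) hold.*

*(a) If $\mathbf v_k$ and $\mathbf v_l$ are linearly independent, then*

$$R_{mk}+R_{ml}\gtrsim D_m^{2\nu-1}/m .$$

*Such $k,l$ exist whenever $(X^{(\nu)}(0),X^{(\nu)}(1))$ has a nonsingular covariance matrix.*

*(b) If (B4) also holds and $\mathbf v_k\ne0$, then*

$$R_{mk}\gtrsim D_m^{2\nu-1}/m .$$

*(c) If $W=0$ and $\lambda_{k,\nu}$ is a simple eigenvalue, then $\mathbf v_k\neq0$.*

DMT assume throughout that the $\lambda_{k,\nu}$ are distinct. For a stationary process that satisfies this assumption and (B4), parts (b) and (c) apply to every score. The error of each first-derivative score is then at least of the order (3), and each further derivative multiplies the bound by $D_m^2$.

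The bounds carry over to the $K$-term representation of $X^{(\nu)}$ studied in Theorem 3 of DMT, once it includes the scores concerned. Indeed, projecting an estimate of that representation on $\phi_{k,\nu}$ gives a predictor of $\xi_{k,\nu}$.

Part (b) is false without some condition on $F$. Take $\nu=1$ and let $X$ be the sum of an infinite-dimensional stationary process of period $1/2$ and an uncorrelated stationary sinusoid of frequency $1$. For $g\in\mathcal H$, the differences $g(t+1/2)-g(t)$, $0\le t\le1/2$, depend only on the two coefficients of the sinusoid and determine them. Hence $|g(1)-g(0)|\le C\|g\|_2$. Integration by parts and Proposition 1 now give the root-$m$ rate for every eigenfunction that is symmetric about $1/2$. Some of these have $\mathbf v_k\ne0$, because $X'(0)+X'(1)$ has positive variance.

The next result lists all stationary processes for which the root-$m$ rate holds for every score.

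**Theorem 2.** *Suppose (B1) and (B2) hold and $X$ is stationary with spectral measure $F$. All scores $\xi_{k,\nu}$ have the root-$m$ rate if and only if the support of $F$ is*

*(i) finite, or*

*(ii) a subset of $2\pi\mathbb Z$, or*

*(iii) a proper subset of $\Lambda=\{0\}\cup\{(2j+1)\pi:j\in\mathbb Z\}$.*

*If the support of $F$ has a finite accumulation point, then no score with a simple eigenvalue has the root-$m$ rate.*

In cases (ii) and (iii), every $\lambda_{k,\nu}$ has even multiplicity. So among stationary processes with distinct derivative eigenvalues, both (A9) and the conclusion that DMT draw from it hold exactly for the finite-dimensional ones.

## 4. Choosing the Measurement Times

We now drop (B2) and allow any sequential design. Each $T_j\in[0,1]$ may depend on the earlier measurements and on information independent of $X$ and the errors, such as randomization or data from other subjects. Repeated times are permitted and have independent errors. Let $R^*_{mk}$ be the infimum of $E(\hat\xi-\xi_{k,\nu})^2$ over all such designs and all predictors, with the model known.

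The relevant dimension is now the solution $D_m^*$ of $d=D(\tau_m/d)$, that is, of

$$\sum_j\frac{\lambda_j^Z}{d\lambda_j^Z+\tau_m}=1 .$$

The left side is continuous in $d$ and decreases strictly to zero. Under (B3) it tends to infinity with $m$ for fixed $d$. Hence $D_m^*$ is uniquely defined for large $m$, and $D_m^*\to\infty$.

**Theorem 3.** *Suppose (B1) and (B3) hold, and $X$ and the errors are Gaussian.*

*(a) If $\mathbf v_k$ and $\mathbf v_l$ are linearly independent, then*

$$R^*_{mk}+R^*_{ml}\gtrsim (D_m^*)^{2\nu-2}/m .$$

*If (B4) holds and $\mathbf v_k\ne0$, the same bound holds for $R^*_{mk}$ alone.*

*(b) Let $\nu=1$ and $\kappa_k=|\phi_{k,1}(0)|+|\phi_{k,1}(1)|+\int_0^1|\phi_{k,1}'|$. For every $k$, a deterministic design gives*

$$R^*_{mk}\le\sigma^2\kappa_k^2/m+O(m^{-2}).$$

*If the support of $F$ has a finite accumulation point, then $mR^*_{mk}\to\sigma^2\kappa_k^2$.*

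The design in (b) follows the principle of Elfving (1952). Asymptotically it places fractions $|\phi_{k,1}(0)|/\kappa_k$ and $|\phi_{k,1}(1)|/\kappa_k$ of the measurements at the two endpoints. Replication at the start and end of a study thus restores the root-$m$ rate for velocity scores. For the acceleration scores covered by (a), no design does so.

## 5. Examples

### 5.1 Matérn Processes

The exponents in Theorems 1 and 3 cannot be increased for any $\nu$.

**Theorem 4.** *Suppose (B1) holds and $X$ is stationary, with a spectral density between two positive multiples of $(1+|\omega|)^{-2\alpha}$, where $\alpha>\nu+1/2$. Let $\mathbf v_k\neq0$. Under (B2),*

$$R_{mk}\asymp D_m^{2\nu-1}/m\asymp m^{-1+(2\nu-1)/(2\alpha)} .$$

*If $X$ and the errors are Gaussian, then*

$$R^*_{mk}\asymp (D_m^*)^{2\nu-2}/m\asymp m^{-1+(2\nu-2)/(2\alpha-1)} .$$

For example, a Gaussian process with the Matérn-$5/2$ covariance has $\alpha=3$. Its scores with $\mathbf v_k\ne0$ have root mean squared errors of the following orders.

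| Score | Design as in (B2) | Best sequential design |
|---|---|---|
| Velocity, $\nu=1$ | $m^{-5/12}$ | $m^{-1/2}$ |
| Acceleration, $\nu=2$ | $m^{-1/4}$ | $m^{-3/10}$ |

DMT assume that $G$ has bounded derivatives of order four. The next result shows what remains of their rate at this level of smoothness when (A9) is removed.

**Corollary 1.** *Let $\nu=1$, assume (B1) and (B2), and let $X$ have two continuous mean square derivatives. Then $\tilde\xi_{k,1}-\xi_{k,1}=O_p(m^{-2/5})$ for every $k$. For each $\beta>2/5$, there is a Gaussian model with $G\in C^4([0,1]^2)$ in which some score cannot be predicted with error $O_p(m^{-\beta})$ by any method.*

### 5.2 Legendre Eigenfunctions

Let $p_j$ be the orthonormal Legendre polynomial of degree $j$ on $[0,1]$. If $\phi_j=p_{j-1}$, then $X-\mu$ has a continuous mean square derivative exactly when $\sum_jj^5\lambda_j<\infty$.

**Theorem 5.** *Let $\nu=1$ and assume (B1) and (B2). Suppose $\phi_j=p_{j-1}$ for all $j\geq1$, with $\lambda_1\ge\lambda_2\ge\dots>0$. Then, for every $k$,*

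$$R_{mk}\asymp\frac1m\sum_{j\ge1}\frac{j\lambda_j}{\lambda_j+\tau_m}.$$

*In particular, no score has the root-$m$ rate, and (A9) fails for every $k$. If $\lambda_j\asymp j^{-\gamma}$ with $\gamma>6$, then $R_{mk}\asymp m^{-1+2/\gamma}$.*

The centered Gaussian process with $\lambda_j=j^{-11}$ meets the smoothness and moment conditions of DMT, and each of its scores has error of exact order $m^{-9/22}$. Their remark on Legendre eigenfunctions is therefore incorrect. Their root-$m$ statement under (A9) is valid, by Proposition 1. Their simulations use five Legendre polynomials and are not affected.

All upper bounds in this paper take $\mu$, $G$ and $\sigma^2$ as known, and we do not study the cost of estimating them. We also do not claim that Theorem 1 gives the exact order for spectra other than those in Theorem 4.

## Appendix

### A.1 Variational Bounds for Prediction Errors

From now on $\mu=0$ and $X$ is a measurable version of the process. Let $\mathcal L$ be the closed linear span of the $X(t)$ in $L^2(P)$. The map that sends $U\in\mathcal L$ to $g(t)=E[X(t)U]$ is an isometry onto $\mathcal H$. Since $g^{(j)}(t)=E[X^{(j)}(t)U]$, we have $\mathcal H\subset C^\nu[0,1]$ and $\|g^{(j)}\|_\infty\le C\|g\|_{\mathcal H}$ for $j\le\nu$.

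Each $\xi\in\mathcal L$ defines a functional $\ell(g)=E[\xi U]$ on $\mathcal H$, with squared norm $E\xi^2$. The functional of $\xi_{k,\nu}$ is $\ell_k$.

**Lemma 1.** *Assume (B1), and let the $T_j$ be i.i.d. with any density $f$, independent of $X$ and the errors. Let $R$ be the mean squared error of the BLUP of a nonzero $\xi\in\mathcal L$, and put*

$$V=\sup_{0\ne g\in\mathcal H}\frac{\ell(g)^2}{\tau_m\|g\|_{\mathcal H}^2+\int g^2f}.$$

*Then $\tau_mV\le R\le C_G\tau_mV$. For Gaussian data, (2) holds with $\xi$ and $R$ in place of $\xi_{k,\nu}$ and $R_{mk}$.*

*Proof.* Let $z\in\mathcal H$ represent $\ell$, and let $\Phi g=(g(T_1),\dots,g(T_m))^T$. Given the design $\mathbf T$, the error of the BLUP is

$$
\begin{aligned}
R(\mathbf T)&=\langle z,\{I-\Phi^*(\Phi\Phi^*+\sigma^2I)^{-1}\Phi\}z\rangle_{\mathcal H}
=\langle z,(I+\sigma^{-2}\Phi^*\Phi)^{-1}z\rangle_{\mathcal H}\\
&=\sup_{g\ne0}\frac{\ell(g)^2}{\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_jg(T_j)^2}.
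\end{aligned}
$$

Choose $w\in\mathcal H$ such that $\ell(g)=\tau_m\langle w,g\rangle_{\mathcal H}+\int wgf$ for all $g$. Then $V=\ell(w)=\tau_m\|w\|_{\mathcal H}^2+\int w^2f$. Taking $g=w$ in the display gives $E[1/R(\mathbf T)]\le1/(\tau_mV)$. Jensen's inequality yields $R\ge\tau_mV$.

For the upper bound, consider the linear predictor $m^{-1}\sum_jw(T_j)Y_j$. Its conditional mean given $X$ is $\int wXf$. The functional of $\xi-\int wXf$ is $\tau_m\langle w,\cdot\rangle_{\mathcal H}$. Therefore

$$R\le\tau_m^2\|w\|_{\mathcal H}^2+\frac1m\int w(t)^2\{G(t,t)+\sigma^2\}f(t)\,dt\le C_G\tau_mV .$$

For Gaussian data, the law of $\xi$ given all observations is normal with variance $R(\mathbf T)$. Bounding its density gives

$$P(|\hat\xi-\xi|\le xR^{1/2})\le xR^{1/2}E[R(\mathbf T)^{-1/2}]\le x\{R/(\tau_mV)\}^{1/2}\le C_G^{1/2}x .\qquad\square$$

**Lemma 2.** *Under (B1), for Gaussian data and every nonzero $g\in\mathcal H$,*

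$$R^*_{mk}\ge\frac{\tau_m\,\ell_k(g)^2}{\tau_m\|g\|_{\mathcal H}^2+\|g\|_\infty^2}.$$

*Proof.* Normalize $\|g\|_{\mathcal H}=1$, so that the corresponding $U$ is standard normal. The process $X^\perp=X-Ug$ is independent of $U$, and $\xi_{k,\nu}-U\ell_k(g)$ is a function of $X^\perp$.

Reveal $X^\perp$ and the auxiliary information to the predictor. Each $T_j$ is then a known function of earlier measurements, so the likelihood of $U=u$ is proportional to

$$\prod_j\exp\big[-\{Y_j-X^\perp(T_j)-ug(T_j)\}^2/(2\sigma^2)\big].$$

The conditional law of $U$ is thus normal with precision $1+\sigma^{-2}\sum_jg(T_j)^2\le1+\|g\|_\infty^2/\tau_m$. The conditional variance of $\xi_{k,\nu}$ is $\ell_k(g)^2$ divided by this precision. $\square$

The lower bounds in both lemmas may be used with complex-valued $g$, with squares replaced by squared moduli. To see this, multiply $g$ by a unimodular constant that makes $\ell(g)$ real, and take the real part. This preserves $|\ell(g)|$ and increases none of the norms.

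### A.2 Assumptions, Proofs and Auxiliary Results

**(B1)** $X$ has $\nu$ continuous mean square derivatives on $[0,1]$. The errors are i.i.d., independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**(B2)** The $T_j$ are i.i.d., independent of $X$ and the errors, with a density satisfying $0<m_f\le f\le M_f<\infty$ on $[0,1]$.

**(B3)** $X-\mu=Z+W$, where $Z$ and $W$ are centered and uncorrelated. The process $Z$ is weakly stationary. Its symmetric spectral measure $F$ has infinite support and satisfies $\int\omega^{2\nu}dF<\infty$. The covariance of $W^{(\nu)}$ is continuously differentiable on $[0,1]^2$.

**(B4)** $F$ has a density $S$, and there are $\delta\in(0,1]$ and $c_S>0$ such that $S(\omega-\delta)\ge c_SS(\omega)$ for all $\omega\ge0$.

If $S$ is bounded and nonincreasing in $|\omega|$, then (B4) holds with any $\delta\le1$ such that $S(\delta)>0$, and $c_S=S(\delta)/\sup S$. It also holds for the densities in Theorem 4.

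**Proof of Proposition 1.** The functions $\lambda_j^{1/2}\phi_j$ form an orthonormal basis of $\mathcal H$. For $g=\sum_jg_j\phi_j$,

$$\tau_m\|g\|_{\mathcal H}^2+\|g\|_2^2=\sum_jg_j^2\,\frac{\lambda_j+\tau_m}{\lambda_j},\qquad \ell_k(g)=\sum_jg_j\ell_k(\phi_j).$$

By the Cauchy–Schwarz inequality, $V$ in Lemma 1 equals the series in (1) when $f\equiv1$. Under (B2) it differs from that series by bounded factors, which proves (1). Monotone convergence shows that (i) and (ii) are equivalent and that otherwise $mR_{mk}\to\infty$. Statements (ii) and (iii) are equivalent by duality in $\ell^2$. Finally, (2) is part of Lemma 1. $\square$

Put $r=\nu-1$ and $e_\omega(t)=e^{i\omega t}$. Let $\mathcal H(F)$ be the space of functions $g=\int e_\omega u(\omega)\,dF(\omega)$ on $\mathbb R$, where $u\in L^2(F)$ is complex-valued, with norm $\|g\|_F=\|u\|_{L^2(F)}$. Translations and reflections are isometries of this space.

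Under (B3), $G$ minus the covariance of $Z$ is nonnegative definite. Hence the restriction of $g\in\mathcal H(F)$ to $[0,1]$ lies in the complexification of $\mathcal H$, with $\|g\|_{\mathcal H}\le\|g\|_F$. If $W=0$, every element of $\mathcal H$ has an extension in $\mathcal H(F)$ of equal norm. These are the sum and restriction theorems of Aronszajn (1950).

**Lemma 3.** *Assume (B1) and (B3).*

*(i) $D(\tau)\to\infty$ as $\tau\to0$.*

*(ii) Every $\phi_{k,\nu}$ belongs to $C^1[0,1]$. If $W=0$ and $\lambda_{k,\nu}$ is simple, then $\mathbf v_k\ne0$.*

*(iii) If the support of $F$ has a finite accumulation point, then $\mathcal H$ is dense in $C^\nu[0,1]$.*

*Proof.* (i) It suffices to show that $Z$ has infinite rank on $[0,1]$. Suppose the rank is $d<\infty$. For $0<h\le1/d$, the variables $Z(0),Z(h),\dots,Z(dh)$ are linearly dependent. So a nonzero polynomial of degree at most $d$ vanishes at $e^{i\omega h}$ for all $\omega$ in the support of $F$. For small $h$, any $d+1$ fixed support points give distinct values $e^{i\omega h}$, a contradiction.

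(ii) Write the covariance operator of $X^{(\nu)}$ as $A=A_Z+A_W$. Here $A_Zu(t)=\int_0^1\rho(t-s)u(s)\,ds$ with $\rho$ continuous. For $u\in C^1[0,1]$, substituting $x=t-s$ and differentiating gives

$$(A_Zu)'(t)=A_Zu'(t)+u(0)\rho(t)-u(1)\rho(t-1). \tag{4}$$

By (4), (B3) and the Arzelà–Ascoli theorem, $A$ is compact on $C^1[0,1]$.

Let $\lambda>0$ have an eigenspace $\mathcal E\subset L^2[0,1]$ of dimension $d$. The range of $\lambda-A$ on $C^1[0,1]$ is annihilated by the functionals $\langle\cdot,\psi\rangle$, $\psi\in\mathcal E$, so it has codimension at least $d$. By the Fredholm alternative, the null space of $\lambda-A$ in $C^1[0,1]$ has dimension at least $d$. It therefore equals $\mathcal E$.

Now let $W=0$, let $\lambda$ be simple, and suppose its eigenfunction $\phi$ vanishes at both endpoints. Then (4) gives $A\phi'=\lambda\phi'$, so $\phi'$ is a multiple of $\phi$. Together with $\phi(0)=0$ this forces $\phi=0$, a contradiction.

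(iii) Let $L$ be a continuous functional on $C^\nu[0,1]$ that vanishes on $\mathcal H$, extended to complex functions by linearity. Then $\int L(e_\omega)u(\omega)\,dF(\omega)=0$ for all bounded $u$ with compact support. The entire function $\omega\mapsto L(e_\omega)$ thus vanishes on the support of $F$, and hence everywhere. Differentiating at $\omega=0$ shows that $L$ vanishes on polynomials, so $L=0$. $\square$

We use the following interpolation inequality. If $I$ is an interval of length at least one, $0\le j<q$ and $0<h\le1$, then

$$\sup_I|u^{(j)}|\le C_q\Big(h^{-j-1/2}\|u\|_{L^2(I)}+h^{q-j}\sup_I|u^{(q)}|\Big). \tag{5}$$

To verify it at a point $t$, take an interval $J\subset I$ of length $h$ containing $t$, and let $p$ be the Taylor polynomial of $u$ at $t$ of degree $q-1$. Then $|u-p|\le h^q\sup_I|u^{(q)}|$ on $J$. Scaling and the equivalence of norms on polynomials give $|p^{(j)}(t)|\le C_qh^{-j-1/2}\|p\|_{L^2(J)}$, and (5) follows.

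**Lemma 4.** *Let $\phi=\phi_{k,\nu}\in C^1[0,1]$. Along any family of functions $g\in C^\nu[0,1]$ and numbers $M\to\infty$ with $\|g\|_2=O(1)$ and $\|g^{(r)}\|_\infty=O(M)$,*

$$\ell_k(g)=\phi(1)g^{(r)}(1)-\phi(0)g^{(r)}(0)+o(M).$$

*Proof.* Integration by parts gives

$$\ell_k(g)=\phi(1)g^{(r)}(1)-\phi(0)g^{(r)}(0)-\int_0^1\phi'g^{(r)}. \tag{6}$$

For any smooth $\psi$ with compact support in $(0,1)$, the last integral is at most

$$\|\phi'-\psi\|_{L^1}\|g^{(r)}\|_\infty+\|\psi^{(r)}\|_2\|g\|_2$$

in modulus. Divide by $M$, let $M\to\infty$, and then let $\psi\to\phi'$ in $L^1$. $\square$

The next lemma is the main construction. It gives a perturbation of the curve that is hard to detect but has a large $r$th derivative at an endpoint.

**Lemma 5.** *Assume (B3). There are constants $c,C>0$ such that for every small $\tau>0$ one can find $g\in\mathcal H(F)$ and numbers $B,M$ with*

$$\tau\|g\|_F^2+\|g\|_2^2\le C,\qquad \|g\|_\infty\le CB,\qquad \|g^{(r)}\|_\infty\le CM, \tag{7}$$

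$$B^2\ge D(\tau)/4,\qquad M\ge cB^{2r+1}, \tag{8}$$

$$\max\{|g^{(r)}(0)|,|g^{(r)}(1)|\}=M. \tag{9}$$

*If (B4) holds and $a\in\{0,1\}$ is prescribed, then (9) can be replaced by*

$$|g^{(r)}(a)|=M+o(M),\qquad g^{(r)}(1-a)=o(M),\qquad \tau\to0. \tag{10}$$

*Proof.* *Step 1: a peak in a longer interval.* Let $(\theta_j,\psi_j)$ be the eigenpairs of the covariance of $Z$ on $[0,2]$. The operator on $[0,1]$ is a compression of the operator on $[0,2]$, so $\theta_j\ge\lambda_j^Z$. As in the proof of Proposition 1,

$$Q(t):=\max\Big\{|u(t)|^2:\ u\in\mathcal H(F),\ \tau\|u\|_F^2+\int_0^2|u|^2\le1\Big\}=\sum_j\frac{\theta_j|\psi_j(t)|^2}{\theta_j+\tau}$$

for $t\in[0,2]$. Hence $\int_0^2Q\ge D(\tau)$, and $Q(t)\ge D(\tau)/2$ for some $t$. Let $u$ attain the maximum at this $t$, and put

$$B=\max_{[0,2]}|u|,\qquad M=\max_{[0,2]}|u^{(r)}| .$$

Then $B^2\ge D(\tau)/2$, which tends to infinity by Lemma 3.

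*Step 2: the peak forces a large derivative.* If $r=0$, then $M=B$. If $r\ge1$, (5) gives $B\le C_r(h^{-1/2}+h^rM)$. Take $h=(2C_r/B)^2$, which is at most one for small $\tau$. Then $B/2\le C_rh^rM$, so $M\ge cB^{2r+1}$.

*Step 3: translation to an endpoint.* Choose $t_0\in[0,2]$ with $|u^{(r)}(t_0)|=M$. Put $g(t)=u(t_0+t)$ if $t_0\le1$, and $g(t)=u(t_0-1+t)$ otherwise. In both cases $[0,1]$ is mapped onto a subinterval of $[0,2]$ that has $t_0$ as an endpoint. Since $\|g\|_F=\|u\|_F$, statements (7)–(9) follow.

*Step 4: removing the other endpoint.* Assume (B4). Let $F_+$ and $F_-$ be the restrictions of $F$ to the two half-lines. Let $K_\pm$ be the operators on $[0,1]$ with kernels $\int e^{i\omega(s-t)}dF_\pm(\omega)$, and put $K=K_++K_-$. The two kernels are complex conjugates, so $K_+$ and $K_-$ have the same eigenvalues. Since $(K+\tau)^{-1}\le(K_\pm+\tau)^{-1}$,

$$D(\tau)=\operatorname{tr}K_+(K+\tau)^{-1}+\operatorname{tr}K_-(K+\tau)^{-1}\le2\operatorname{tr}K_+(K_++\tau)^{-1}.$$

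Steps 1–3 did not use the symmetry of $F$, so they apply to $F_+$. They give a function $g_+=\int_0^\infty e_\omega v(\omega)\,d\omega$ that satisfies (7) and (8), with $|g_+^{(r)}(b)|=M$ for some $b\in\{0,1\}$. Its squared norm is $\int_0^\infty|v|^2/S$, with the convention $0/0=0$. By (B4),

$$\|e_{-\delta}\,g_+\|_F^2=\int_0^\infty\frac{|v(\omega)|^2}{S(\omega-\delta)}\,d\omega\le c_S^{-1}\|g_+\|_F^2 .$$

Define

$$g=\chi g_+,\qquad \chi(t)=\frac{e^{-i\delta t}-e^{-i\delta(1-b)}}{e^{-i\delta b}-e^{-i\delta(1-b)}}.$$

The denominator has modulus $2\sin(\delta/2)>0$. Hence $\|g\|_F\le C\|g_+\|_F$, and $\chi$ and its derivatives are bounded independently of $\tau$.

For $j<r$, (5) with $q=r$ gives $\limsup_{\tau\to0}\|g_+^{(j)}\|_\infty/M\le Ch^{r-j}$ for every $h\in(0,1]$. Thus $\|g_+^{(j)}\|_\infty=o(M)$, and Leibniz's rule yields $g^{(r)}=\chi g_+^{(r)}+o(M)$ uniformly on $[0,1]$. Since $\chi(b)=1$ and $\chi(1-b)=0$, this proves (7), (8) and (10) with $a=b$. If $a\neq b$, replace $g(t)$ by $g(1-t)$. $\square$

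**Proof of Theorem 1.** Apply Lemma 5 with $\tau=\tau_m$. Then $M\to\infty$, and Lemma 4 applies by Lemma 3(ii). If $\mathbf v_k$ and $\mathbf v_l$ are linearly independent, Lemma 4 and (9) give

$$|\ell_k(g)|^2+|\ell_l(g)|^2\gtrsim M^2. \tag{11}$$

Under the conditions of (b), choose an endpoint $a$ with $\phi_{k,\nu}(a)\ne0$. Lemma 4 and (10) give

$$|\ell_k(g)|^2\gtrsim M^2. \tag{12}$$

By (8), $M^2\gtrsim D_m^{2r+1}=D_m^{2\nu-1}$. By (7) and (B2), $\tau_m\|g\|_{\mathcal H}^2+\int|g|^2f$ is bounded. Both lower bounds now follow from Lemma 1.

By Mercer's theorem, the covariance matrix of $(X^{(\nu)}(0),X^{(\nu)}(1))$ equals $\sum_k\lambda_{k,\nu}\mathbf v_k\mathbf v_k^T$. If it is nonsingular, two of the $\mathbf v_k$ are linearly independent. Part (c) is contained in Lemma 3. $\square$

**Proof of Theorem 2.** By Proposition 1, we must decide whether all $\ell_k$ are bounded on $\mathcal H$ for the norm $\|\cdot\|_2$. They are if the support of $F$ is finite, since $\mathcal H$ is then finite-dimensional.

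Let the support be infinite, so that (B3) holds with $W=0$. If $(X^{(\nu)}(0),X^{(\nu)}(1))$ has a nonsingular covariance matrix, then Theorem 1(a) and $D_m\to\infty$ show that some score lacks the root-$m$ rate. The two variances are equal, so the matrix is singular exactly when

$$\int\omega^{2\nu}|e^{i\omega}-1|^2\,dF=0\qquad\text{or}\qquad\int\omega^{2\nu}|e^{i\omega}+1|^2\,dF=0 .$$

This means that the support lies in $2\pi\mathbb Z$ or in $\Lambda$. It remains to examine these two cases.

In both cases the functions $e_\omega$, for $\omega\ne0$ in the support, are orthonormal on $[0,1]$. They are the eigenfunctions of $G_\nu$, with summable eigenvalues $\omega^{2\nu}F(\{\omega\})$. So each $\phi_{k,\nu}$ is a finite combination of these functions, and conversely. Every $g\in\mathcal H(F)$ is a series $\sum g_\omega e_\omega$ over the support that converges in $C^\nu[0,1]$, and

$$\int_0^1g^{(\nu)}\bar e_\omega=(i\omega)^\nu g_\omega$$

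for $\omega\neq0$ in the support. Hence all $\ell_k$ are bounded if and only if all these coefficient maps $g\mapsto g_\omega$ are bounded.

If the support lies in $2\pi\mathbb Z$, then $|g_\omega|\le\|g\|_2$. If it lies in $\Lambda$, set $g_\omega=0$ outside the support. For every odd multiple $\omega$ of $\pi$,

$$\int_0^1g\,\bar e_\omega=g_\omega+\frac{2g_0}{i\omega}. \tag{13}$$

Suppose the support omits a point of $\Lambda$. If that point is zero, then $g_0=0$. Otherwise (13) at the omitted point gives $|g_0|\le C\|g\|_2$. In either case (13) shows that every coefficient map is bounded.

If the support is all of $\Lambda$, consider

$$g^N=1-\sum_{\omega\in\Lambda,\ 0<|\omega|\le N}\frac{2}{i\omega}\,e_\omega\in\mathcal H .$$

The $e_\omega$ with $\omega\in\Lambda\setminus\{0\}$ form an orthonormal basis of $L^2[0,1]$, so $\|g^N\|_2\to0$. But $|g^N_\pi|=2/\pi$ for all $N\ge\pi$. This completes the classification.

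For the last assertion, suppose the support has a finite accumulation point and $\xi_{k,\nu}$ has the root-$m$ rate. By Lemma 3(iii), $|\ell_k(g)|\le C\|g\|_2$ for all $g\in C^\nu[0,1]$. Apply Lemma 4 to $g(t)=N^{1/2}t^N$, with $M=g^{(r)}(1)\to\infty$. This gives $\phi_{k,\nu}(1)=0$, and reflection gives $\phi_{k,\nu}(0)=0$. By Lemma 3(ii), $\lambda_{k,\nu}$ is not simple. $\square$

**Proof of Theorem 3.** (a) Apply Lemma 5 with $\tau=\tau_m/D_m^*$. Then $\tau\to0$ and $D(\tau)=D_m^*$. By (7) and (8),

$$\tau_m\|g\|_{\mathcal H}^2+\|g\|_\infty^2\le CD_m^*+C^2B^2\le C'B^2 .$$

Statements (11) and (12) hold as before. Lemma 2 therefore gives a lower bound of order

$$\tau_mM^2/B^2\gtrsim\tau_mB^{4r}\gtrsim\tau_m(D_m^*)^{2\nu-2}.$$

(b) Put $\phi=\phi_{k,1}$. Let $\Gamma$ be the signed measure with mass $\phi(1)$ at $1$, mass $-\phi(0)$ at $0$ and density $-\phi'$ on $(0,1)$. Its total variation is $\kappa_k$. By (6), $\ell_k(g)=\int g\,d\Gamma$, and so $\xi_{k,1}=\int X\,d\Gamma$.

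Let $q$ be the quantile function of $|\Gamma|/\kappa_k$, with $q(0)=0$, and let $s=d\Gamma/d|\Gamma|$. Then

$$\xi_{k,1}=\kappa_k\int_0^1s(q(x))X(q(x))\,dx .$$

Take $T_j=q(j/m)$ and predict by $\sum_jw_jY_j$, where $w_j=\kappa_k\int_{(j-1)/m}^{j/m}s(q(x))\,dx$. The measurement errors contribute $\sigma^2\sum_jw_j^2\le\sigma^2\kappa_k^2/m$. With $L^2=\max_tG_1(t,t)$, the remaining part of the error has $L^2(P)$ norm at most

$$\frac{\kappa_kL}{m}\sum_{j=1}^m\Big\{q\Big(\frac jm\Big)-q\Big(\frac{j-1}m\Big)\Big\}\le\frac{\kappa_kL}{m}.$$

The two parts are uncorrelated, which proves the upper bound.

Lemma 2 gives $\liminf_m mR^*_{mk}\ge\sigma^2(\int g\,d\Gamma)^2/\|g\|_\infty^2$ for each nonzero $g\in\mathcal H$. If the support of $F$ has a finite accumulation point, then $\mathcal H$ is dense in $C[0,1]$ by Lemma 3(iii). The supremum over $g$ is then $\sigma^2\kappa_k^2$. $\square$

**Proof of Theorem 4.** The eigenvalues on $[0,1]$ of the convolution kernel with spectral density $(1+\omega^2)^{-\alpha}$ are of exact order $j^{-2\alpha}$ (Widom, 1963). By the min-max principle, the same holds for $S$. Hence $D(\tau)\asymp\tau^{-1/(2\alpha)}$ and $D_m^*\asymp m^{1/(2\alpha-1)}$. The lower bounds follow from Theorems 1(b) and 3(a).

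For the upper bounds, extend $g\in\mathcal H$ to $g=\int e_\omega v(\omega)\,d\omega$ with $\int|v|^2/S=\|g\|_{\mathcal H}^2$. Fix an integer $N\ge\alpha$ and a polynomial $p$ with $\int_0^1p(x)x^j\,dx=r!\,1\{j=r\}$ for $0\le j\le N$. Then

$$\Theta(y)=(iy)^r-\int_0^1p(x)e^{iyx}\,dx$$

satisfies $|\Theta(y)|\le C\min(|y|^{N+1},|y|^r)$. For $0<h\le1/2$,

$$g^{(r)}(t)=h^{-r}\int_0^1p(x)g(t+hx)\,dx+\Delta(t),\qquad \Delta=h^{-r}\int e_\omega\Theta(h\omega)v(\omega)\,d\omega .$$

Since $S(\omega)\le C|\omega|^{-2\alpha}$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\sup_{\mathbb R}|\Delta|^2\le Ch^{2\alpha-2r-1}\|g\|_{\mathcal H}^2,\qquad \int_{\mathbb R}|\Delta|^2\le Ch^{2\alpha-2r}\|g\|_{\mathcal H}^2 .$$

Use this representation for $t\le1/2$ and its reflection for $t>1/2$. With $J_t=[t,t+h]$ or $[t-h,t]$, respectively, we obtain

$$|g^{(r)}(t)|^2\le Ch^{-2r}\Big(h^{-1}\int_{J_t}g^2+h^{2\alpha-1}\|g\|_{\mathcal H}^2\Big), \tag{14}$$

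$$\|g^{(r)}\|_2^2\le Ch^{-2r}\big(\|g\|_2^2+h^{2\alpha}\|g\|_{\mathcal H}^2\big). \tag{15}$$

Under (B2), take $h=\tau_m^{1/(2\alpha)}$. By (6) and (14), $\ell_k(g)^2\le Ch^{-2r-1}(\|g\|_2^2+\tau_m\|g\|_{\mathcal H}^2)$. Lemma 1 gives $R_{mk}\le C\tau_mh^{-2r-1}$, which is the first rate.

For the second rate, take $h=\tau_m^{1/(2\alpha-1)}$ and draw the $T_j$ from the density

$$f_m=\frac12+\frac1{4h}\,1_{[0,h]\cup[1-h,1]} .$$

Bound the endpoint terms in (6) by (14) and the integral by (15). This gives $\ell_k(g)^2\le Ch^{-2r}(\int g^2f_m+\tau_m\|g\|_{\mathcal H}^2)$. The constants in Lemma 1 do not depend on the density, so $R^*_{mk}\le C\tau_mh^{-2r}$. $\square$

**Proof of Corollary 1.** Here $G_1$ is continuously differentiable, so $\phi_{k,1}\in C^1[0,1]$. Also $\|g''\|_\infty\le C\|g\|_{\mathcal H}$. By (6), and by (5) with $j=0$ and $q=2$,

$$\ell_k(g)^2\le C\|g\|_\infty^2\le C'h^{-1}\big(\|g\|_2^2+h^5\|g\|_{\mathcal H}^2\big).$$

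With $h=\tau_m^{1/5}$, Lemma 1 gives $R_{mk}=O(m^{-4/5})$.

Given $\beta>2/5$, choose $\alpha>5/2$ with $1/2-1/(4\alpha)<\beta$, and take a Gaussian model as in Theorem 4. Then $\int\omega^4dF<\infty$, so $G\in C^4([0,1]^2)$. Since $\operatorname{var}X'(0)>0$, some $\mathbf v_k$ is nonzero. Theorem 4 and (2) finish the proof. $\square$

**Proof of Theorem 5.** For $j\ge0$ put $c_j=(2j+1)^{1/2}$, $x_j=j(j+1)$ and $\eta_j=2\lambda_{j+1}c_j^2$. We use the standard facts

$$p_j(1)=c_j,\qquad p_j'(1)=\|p_j'\|_\infty=c_jx_j,\qquad p_j(1-t)=(-1)^jp_j(t).$$

Parseval's identity in $\mathcal L$ gives $G_1(s,t)=\sum_j\lambda_{j+1}p_j'(s)p_j'(t)$. At $s=t=1$ this shows $\sum_j\eta_jx_j^2<\infty$, so the series converges uniformly.

For $i\le j$, the polynomial $p_i''$ is orthogonal to $p_j$, and hence $\langle p_i',p_j'\rangle=[p_i'p_j]_0^1$. Therefore

$$\langle p_i',p_j'\rangle=\begin{cases}2c_ic_j\min(x_i,x_j),& i+j\text{ even},\\ 0,& i+j\text{ odd}.\end{cases}$$

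Fix $k$, write $(\lambda,\phi)=(\lambda_{k,1},\phi_{k,1})$, and put $b_j=\langle p_j',\phi\rangle/c_j$. Then $|b_j|\le(2x_j)^{1/2}$, so $\sum_j\eta_jx_j|b_j|<\infty$. Taking the inner product of the eigenequation with $p_j'$ yields

$$\lambda b_j=\sum_{i\equiv j}\eta_i\min(x_i,x_j)\,b_i, \tag{16}$$

where $\equiv$ denotes congruence modulo two. By dominated convergence, $b_j$ tends along each parity class $j\equiv s$ to

$$\beta_s=\lambda^{-1}\sum_{i\equiv s}\eta_ix_ib_i,\qquad s=0,1 .$$

In particular, the sequence $(b_j)$ is bounded.

We claim that $\beta_0$ and $\beta_1$ are not both zero. If $\beta_s=0$, subtracting $\lambda\beta_s$ from (16) gives

$$\lambda b_j=-\sum_{i>j,\ i\equiv s}\eta_i(x_i-x_j)\,b_i,\qquad j\equiv s. \tag{17}$$

Choose $J$ with $\sum_{i>J}\eta_ix_i<\lambda$. Taking the supremum over $j\ge J$ in (17) shows that $b_j=0$ for all $j\ge J$ of parity $s$. Downward induction in (17) extends this to all $j\equiv s$. If both limits vanished, $\phi$ would be orthogonal to every polynomial, which is impossible.

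Thus $\langle p_j',\phi\rangle^2\le C(j+1)$ for all $j$, and $\langle p_j',\phi\rangle^2\ge c(j+1)$ for $j=J_0,J_0+2,\dots$ and some $J_0$. This already contradicts (A9).

The weights $w_j=\lambda_{j+1}/(\lambda_{j+1}+\tau_m)$ are nonincreasing, so $(j+2)w_{j+1}\le2(j+1)w_j$. Consequently

$$\frac c3\sum_{j\ge J_0}(j+1)w_j\le\sum_{j\ge0}w_j\langle p_j',\phi\rangle^2\le C\sum_{j\ge0}(j+1)w_j .$$

The last sum tends to infinity with $m$, while its first $J_0$ terms stay bounded. The stated order now follows from (1). If $\lambda_j\asymp j^{-\gamma}$, splitting the sum at $j=m^{1/\gamma}$ shows that it is of order $m^{2/\gamma}$. $\square$

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society* **68**, 337–404.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A. and Zandieh, A. (2019). A universal sampling method for reconstructing signals with simple Fourier transforms. *Proceedings of the 51st ACM Symposium on Theory of Computing*. arXiv:1812.08723.

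Bånkestad, M., Jarl, S. and Sjölund, J. (2026). Boundary variance inflation causes acquisition bias in Gaussian processes. arXiv:2606.07561.

Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. arXiv:2503.24066.

Borwein, P. and Erdélyi, T. (2006). Nikolskii-type inequalities for shift invariant function spaces. *Proceedings of the American Mathematical Society* **134**, 3243–3246.

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statistica Sinica* **28**, 1583–1609. arXiv:1707.04360.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. *Biometrics* **44**, 959–971.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* **23**, 255–262.

Gajardo, A., Dai, X. and Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236.

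Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics* **39**, 2626–2657.

Liu, B. and Müller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. *Journal of the American Statistical Association* **104**, 704–717.

Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems* **11**, 302–308.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society* **109**, 278–295.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.

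Zhang, T. (2005). Learning bounds for kernel regression using effective data dimensionality. *Neural Computation* **17**, 2077–2098.

Zhu, Y., Golovkine, S., Bargary, N. and Simpkin, A. J. (2026). Covariance estimation for derivatives of functional data using an additive penalty in P-splines. arXiv:2602.20029.
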